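# Sharp spectral thresholds for individual-centered partial networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A person who knows a social network only up to path length $L$ sees a partial adjacency matrix. For $L=2$ and edge probabilities $p\gg n^{-1/2}$, Han, Wang, Yang and Tong showed that its leading eigenvectors recover the communities of a stochastic block model. We determine how sparse the network can become before these eigenvectors lose the communities of the person's own friends. We treat every fixed depth $L\ge2$ and every fixed, positive, full-rank block model whose communities have the same expected degree $d$, with $n^c\le d\le n^{1/L-c}$.

Each community direction has an explicit strength $\mu$, and its behavior is decided by $\tau=\lim \mu^2d^{2L+1}/(n^2\log d)$. If $\tau>2$, it is carried by leading eigenvectors. If $1<\tau<2$, it survives intact, but at position $d^{1-\tau/2+o(1)}$ in the spectrum. If $\tau<1$, it is asymptotically orthogonal to every eigenvector in the outer bands of the spectrum. Critical values aside, this gives a sharp threshold for spectral clustering of the friends, of order $p\asymp n^{-3/5}(\log n)^{1/5}$ when $L=2$. With $L=2$ and two communities, the second eigenvector passes at this threshold from singling out one friend to classifying all friends correctly. The lower bounds concern the spectral method, not arbitrary estimators.

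**Keywords:** community detection, partial information, eigenvector localization

## 1. Introduction

Spectral clustering is usually applied to the adjacency matrix of a whole network. A member of the network knows much less: their friends, perhaps the friends of those friends, and little else. It is natural to ask how much community structure survives in the eigenvectors of such a view.

Han et al. (2024) formalized this question through *knowledge depth*. An individual of depth $L$ observes the paths of length at most $L$ that start from them, and these paths define a partial adjacency matrix $B$. For $L=2$ and a stochastic block model (SBM) with $K$ communities, those authors approximate $B$ by a random matrix of rank $2K$. Their algorithm applies $k$-means to the rows of the $2K$ leading eigenvectors, separately for friends and non-friends. It is consistent when the edge probabilities are of order $p\gg n^{-1/2}$. They leave open larger depths, and local recovery in sparser networks.

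When $p\ll n^{-1/2}$, most of the network is out of sight, so global recovery is impossible. The friends, however, are still observed with all their edges. We find the point at which the eigenvectors of $B$ stop describing them, including the constant and at every depth, for models with equal expected degrees.

The closest statistical work is that of Florescu and Perkins (2016) on a two-community bipartite model with sides $n_1\ll n_2$. They show that the leading singular vectors localize when $p\asymp n_1^{-2/3}n_2^{-1/3}$, and recover the small side when $p$ is larger by a logarithmic factor. Setting $n_1=np$ and $n_2=n$ predicts our exponent $-3/5$ for $L=2$, though not the logarithm or the constant. In that model, deleting the diagonal of the Gram matrix works at lower densities; see also Ndaoud et al. (2022). Localization caused by large degrees is well known for whole networks (Martin et al., 2014; Alt et al., 2023).

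Our analysis reduces a band of the spectrum of $B$ to a relative of the Anderson model on the complete graph, which is a Gaussian diagonal matrix plus a rank-one term. The resonance mechanism behind our two thresholds, and the corresponding critical values, occur in the study of that model by Aizenman et al. (2015). What is new here is the reduction at every depth and the analysis of the resulting operator. Its diagonal is lattice-valued, its signal has rank $K-1$, and for $L=2$ it has off-diagonal noise whose norm exceeds the spectral scale that must be resolved.

As an example, take Model 1 of Han et al. (2024). It has two equal communities, with connection probability $3q$ within and $q$ between them. Let $L=2$, $q^5=t\,n^{-3}\log n$ and $d=2nq$. Our results give the following picture on the set of friends.

| Range of $t$ | Second eigenvector | Location of the community contrast |
|---|---|---|
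| $t>32/45$ | its signs classify every friend | eigenvector number $2$ |
| $16/45<t<32/45$ | concentrated on one friend | eigenvector number $d^{1-45t/32+o(1)}$ |
| $0<t<16/45$ | concentrated on one friend | nearly orthogonal to every eigenvector |

Our contributions, under Conditions 1–3 below, are as follows.

- We identify a main term of $B$ at every depth, and describe the band of eigenvalues just below the largest one (Theorem 1).
- We prove two sharp thresholds for each community direction, and identify the eigenvectors that displace it (Theorems 2 and 3).
- We obtain matching positive and negative results for $k$-means on the friends (Theorem 4). For $L=K=2$, exact recovery of the friends holds everywhere above the same threshold (Theorem 5).

We also show that the equal-degree assumption cannot simply be dropped (Proposition 1).

Section 2 gives the setup and the reduction. Section 3 states the thresholds, and Section 4 discusses open problems. All proofs are in the Appendix.

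## 2. Setup and preliminary results

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm. The symbol $\|\cdot\|_\infty$ denotes the largest absolute entry of a vector, or the largest absolute row sum of a matrix. Sets used as subscripts denote restrictions. The orthogonal projection on a space $\mathcal V$ is $P_{\mathcal V}$, and $e_u$ is a coordinate vector.

Following Erdős et al. (2013), we write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\varepsilon,D>0$ we have $\mathbb P(|X|>n^\varepsilon Y)\le n^{-D}$ for large $n$. Such bounds survive union bounds over polynomially many events. Error terms for vectors and matrices are in the norm $\|\cdot\|$ unless stated otherwise. Statements with $O(\cdot)$ or $o(\cdot)$ about random quantities hold on events whose probability tends to one.

### 2.2 The partial adjacency matrix and its main term

Individual $u\in[n]$ belongs to community $\sigma_u\in[K]$, and $\sigma_1=1$. Distinct individuals $u,v$ are joined independently with probability $pQ_{\sigma_u\sigma_v}$, where $p=d/n$. The integers $K,L\ge2$ are fixed.

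**Condition 1.** The matrix $Q$ is fixed, symmetric and invertible, with positive entries. Community $b$ has $n\pi_b+O(\sqrt n)$ members, for a fixed positive probability vector $\pi$.

**Condition 2.** $Q\pi=\mathbf 1$.

**Condition 3.** $n^c\le d\le n^{1/L-c}$ for some $c>0$, and $d^{2L+1}/(n^2\log d)$ has a limit in $[0,\infty]$.

Condition 2 is the standard case in which degrees do not reveal memberships. Put
$$T=Q\,\mathrm{diag}(\pi),\qquad Q^{(j)}=T^{j-1}Q,\qquad \nu_b=T_{1b},\qquad s=\frac{d^{L+1/2}}{n}.$$
By Condition 3, $(1+s)/\sqrt d$ is at most a negative power of $n$.

Let $V_k$ be the set of individuals at distance $k$ from individual 1. The members of $V_1$ are the *friends*, and $m=|V_1|$. The matrix $B$ is the adjacency matrix of the edges with an endpoint in $V_0\cup\dots\cup V_{L-1}$. After deleting zero rows and columns, it is block tridiagonal. Its diagonal block on $V_k$ is $A_k$, with $A_L=0$, and its $V_k\times V_{k+1}$ block is $C_k$. Let $S_k=C_kC_k^\top$, and let $H_k$ be the off-diagonal part of $S_k$.

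**Lemma 1.** *Under Conditions 1 and 3, the following hold for $0\le k\le L-1$.*

*(a) Every $u\in V_k$ has $dT_{\sigma_ub}+O_\prec(\sqrt d)$ neighbors of community $b$ in $V_{k+1}$. In particular, $|V_{k+1}|\prec d^{k+1}$.*

*(b) The row sums of $A_k$ and the column sums of $C_k$ are $O_\prec(1)$.*

*(c) $\|H_k\|_\infty\prec1+d^{k+2}/n$.*

With Condition 2, this gives
$$\|S_k-dI\|\prec(1+s)\sqrt d.\tag{1}$$
Hence $U_k=C_k^\top S_k^{-1/2}$ is a well-defined isometry from $\mathbb R^{V_k}$ into $\mathbb R^{V_{k+1}}$, outside a negligible event. Let $U$ act as $U_k$ on $\mathbb R^{V_k}$ for $k<L$, and as zero on $\mathbb R^{V_L}$. Our main term is $B_0=\sqrt d\,(U+U^\top)$.

Write $\mathbf 1^\perp$ for the vectors in $\mathbb R^{V_1}$ with sum zero, and define
$$z_*=2\sqrt d\cos\frac{\pi}{L+1},\qquad a_k=\sqrt{\frac2{L+1}}\sin\frac{k\pi}{L+1},\qquad \Phi f=\sum_{k=1}^La_kU^{k-1}f\quad(f\in\mathbf 1^\perp).$$

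**Lemma 2.** *Under Conditions 1–3, $\|B-B_0\|\prec1+s$. The largest eigenvalue of $B_0$ is simple, and its eigenvector is constant on $V_1$. The next eigenvalue is $z_*$, with multiplicity $m-1$, and $\Phi$ is an isometry onto its eigenspace. Distinct eigenvalues of $B_0$ differ by at least a constant times $\sqrt d$.*

### 2.3 Spectral properties of the top band

Let $z_1\ge z_2\ge\cdots$ be the eigenvalues of $B$, with orthonormal eigenvectors $\psi_i$. We call $z_2,\dots,z_m$ the *top band*, and rescale it by $E_i=(z_i-z_*)/(a_1a_2)$.

Let $Z$ be the $m\times K$ membership matrix of the friends, let $\mathcal C$ be its column space, and let $J=I-\mathbf 1\mathbf 1^\top/m$. The matrix $\Gamma=Q^{(2L-2)}$ is positive definite. Therefore
$$\big(\mathrm{diag}(\nu)-\nu\nu^\top\big)\Gamma$$
has $K-1$ positive eigenvalues $\mu_1\ge\dots\ge\mu_{K-1}$. Let $v_1,\dots,v_{K-1}$ be orthonormal eigenvectors of $JZ\Gamma Z^\top J$ for its positive eigenvalues, in decreasing order. These *community directions* form a basis of $\mathcal C\cap\mathbf 1^\perp$.

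Finally, let $D_u$ be the number of neighbors of the friend $u$ in $V_2$, and set
$$g_u=\frac{D_u-d}{\sqrt d},\qquad G=\mathrm{diag}(g_u),\qquad A=\frac{a_1}{a_2}A_1,\qquad \Lambda=s\sum_{k=1}^{K-1}\mu_kv_kv_k^\top .$$

**Theorem 1.** *Under Conditions 1–3, there is an orthonormal basis $f_2,\dots,f_m$ of $\mathbf 1^\perp$ with $\max_i\|\psi_i-\Phi f_i\|\prec(1+s)/\sqrt d$, such that*
$$\mathcal B:=\sum_{i=2}^mE_if_if_i^\top=J(G+A+N)J+\Lambda+O_\prec\!\Big(\frac{(1+s)^2}{\sqrt d}\Big).\tag{2}$$
*Here $N$ is a symmetric matrix, defined on an enlarged probability space, and $N=0$ if $L\ge3$. Given $V_1$, the matrices $G,A,N$ are independent. For any set $I\subset V_1$ and vectors $y,y'$ determined by $V_1$,*
$$\|N_{II}\|\prec\sqrt{p|I|}+d^{-1/2},\qquad |y^\top Ny'|\prec\sqrt p\,\|y\|\|y'\|+d^{-1/2}\|y\|_\infty\|y'\|_\infty.\tag{3}$$

**Remark 1.** The noise $G$ comes from the edges leaving the friends. The signal $\Lambda$ comes from the edges entering $V_L$. They have the same coefficient at every depth because $a_1a_2=a_{L-1}a_L$.

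**Remark 2.** Conjugating $-B$ by the sign $(-1)^k$ on $V_k$ preserves the blocks $C_k$ of $B$ and negates the blocks $A_k$. No estimate below depends on that sign. All results therefore also hold at the bottom of the spectrum, with the same $g_u$ and $v_k$.

## 3. Community detection by eigenvectors

### 3.1 Two thresholds

Let $\hat f_i$ be the restriction of $\psi_i$ to $V_1$, normalized to length one. Theorem 1 gives $\hat f_i=f_i+o(1)$ uniformly for $2\le i\le m$. Define
$$\tau_k=\lim_{n\to\infty}\frac{(s\mu_k)^2}{\log d}=\lim_{n\to\infty}\frac{\mu_k^2\,d^{2L+1}}{n^2\log d}.$$

**Theorem 2.** *Assume Conditions 1–3. Let $\mu$ be one of the $\mu_k$, with multiplicity $r$ and corresponding limit $\tau$. Let $\mathcal V=\mathrm{span}\{v_k:\mu_k=\mu\}$. With probability tending to one, the following hold.*

*(i) If $2<\tau\le\infty$, then $\|P_{\mathcal V}\hat f_{k+1}\|=1-o(1)$ and $E_{k+1}=(1+o(1))s\mu$ for each $k$ with $\mu_k=\mu$.*

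*(ii) If $1<\tau<2$, there are $r$ consecutive indices $i=d^{1-\tau/2+o(1)}$ with $\|P_{\mathcal V}\hat f_i\|=1-o(1)$.*

*(iii) If $0\le\tau<1$, then $\max_{2\le i\le m}\|P_{\mathcal V}\hat f_i\|=o(1)$.*

In cases (i) and (ii), all other eigenvectors in the band have overlap $o(1)$, because $\sum_i\|P_{\mathcal V}f_i\|^2=r$. The next result identifies what takes the place of a lost direction. Let $u_j$ be the friend with the $j$th largest value of $D_u$.

**Theorem 3.** *Assume Conditions 1–3, and that every $\tau_k$ is finite and different from $2$. Let $k_0=\#\{k:\tau_k>2\}$. For each fixed $j\ge1$, with probability tending to one,*
$$\hat f_{1+k_0+j}=\pm e_{u_j}+o(1),\qquad |E_{1+k_0+j}-g_{u_j}|\le d^{-1/5}.$$

**Remark 3.** When $L=2$, the rank of $B$ is at most $2m$. The two bands and the two extreme eigenvalues thus account for all nonzero eigenvalues. The extreme eigenvectors are asymptotically constant on $V_1$, and null vectors vanish on $V_1$ because $S_1$ is invertible. So in case (iii), $\mathcal V$ is asymptotically orthogonal to every eigenvector of $B$.

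### 3.2 Spectral clustering of the friends

Take the eigenvectors of $B$ for the $2K$ eigenvalues largest in absolute value. Partition their rows indexed by $V_1$ into $K$ clusters by minimizing the $k$-means objective. For $L=2$, this is how Algorithm 1 of Han et al. (2024) treats the friends. Errors are counted up to a permutation of labels.

**Theorem 4.** *Assume Conditions 1–3, and that no $\tau_k$ equals $2$. With probability tending to one:*

*(i) if $\tau_{K-1}>2$, the fraction of misclustered friends is $o(1)$;*

*(ii) if $\tau_{K-1}<2$, this fraction is at least $\min_b\nu_b-o(1)$;*

*(iii) if $\tau_1<2$, the output is $\{u_1\},\dots,\{u_{K-1}\}$ together with one cluster containing all other friends.*

The critical degree is therefore
$$d_{\mathrm{crit}}=\left(\frac{4\,n^2\log n}{(2L+1)\,\mu_{K-1}^2}\right)^{1/(2L+1)}.$$
Its order is $n^{2/5}(\log n)^{1/5}$ for $L=2$, and $n^{2/7}(\log n)^{1/7}$ for $L=3$. For two communities at depth two, exact recovery needs no further signal.

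**Theorem 5.** *Assume Conditions 1–3 with $L=K=2$ and $\tau_1>2$. With probability tending to one, the signs of $\psi_2$ split $V_1$ exactly into its two communities.*

**Remark 4.** For two equal communities with $Q_{11}=Q_{22}=1+\theta$ and $Q_{12}=1-\theta$, we have $\mu_1=\theta^{2L-2}(1-\theta^2)$. Taking $\theta=1/2$ and $L=2$ gives the table in Section 1. The strength is largest at $\theta^2=1-1/L$. Beyond that point, stronger communities make the method fail earlier, because the friends become too homogeneous.

### 3.3 Unequal expected degrees

Lemma 6 of Han et al. (2024) implies that, for $p\gg n^{-1/2}$, the $2K$ leading eigenvectors restricted to the friends are close to $\mathcal C$. Without Condition 2, the exponent in that statement cannot be improved.

**Proposition 1.** *Assume Conditions 1 and 3 with $L=2$. Suppose that the largest entry of $Q\pi$ is attained at a single community, which contains $m_*$ friends. Then $\max_{2\le i\le m_*}\|P_{\mathcal C}\hat f_i\|\to0$ in probability.*

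## 4. Discussion

In a sparse partial network with equal expected degrees, the community signal competes with the fluctuations of the friends' degrees. A community direction leads the band when it exceeds the largest fluctuation. It survives further inside as long as few friends have degrees that resonate with it.

These statements concern Euclidean overlaps and the clustering procedure of Section 3.2. They do not exclude estimators that modify $B$, or that use lower-order fluctuations of its eigenvectors. Several error terms decay only logarithmically, and we make no claim about small networks.

We end with three open problems. (1) Describe the critical cases $\tau=1$ and $\tau=2$. (2) Extend Theorem 5 to $L\ge3$. (3) Find the corresponding thresholds for the degree-corrected SBM.

## Appendix A. Proofs of the results in Section 2

The standard inequalities that we use are collected in Appendix C.

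### A.1 Proof of Lemma 1

Let $V_{>k}$ be the complement of $V_0\cup\dots\cup V_k$. Let $\mathcal F_k$ record all edges with an endpoint in $V_0\cup\dots\cup V_{k-1}$, so that it determines $V_k$. Given $\mathcal F_k$, the edges inside $V_k$ and those from $V_k$ to $V_{>k}$ are independent, with their original probabilities.

Suppose inductively that $|V_j|\prec d^j$ for $j\le k$. Since $d^2\le n$ and $d^{k+1}\le n$,
$$\#\{w\in V_{>k}:\sigma_w=b\}=n\pi_b\big(1+O_\prec(1/d)\big).\tag{4}$$
The counts in (a) and (b) are sums of independent Bernoulli variables. Their means are $dT_{\sigma_ub}+O_\prec(1)$ and $O(p|V_k|)\prec1$, respectively.

For (c), condition also on row $u$ of $C_k$, which has $O_\prec(d)$ ones. The $u$th row sum of $H_k$ is then a sum of independent Bernoulli variables with mean $O_\prec(dp\,d^k)$. Bernstein's inequality proves all three claims. ∎

### A.2 Proof of Lemma 2

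The matrix $\Delta=B-B_0$ has diagonal blocks $A_k$ and subdiagonal blocks $U_k(S_k^{1/2}-\sqrt d\,I)$. By (1) and Lemma 1(b), $\|\Delta\|\prec1+s$.

We decompose $B_0$ as one usually decomposes a radially symmetric tree. Let $\mathcal W_0=\mathbb R^{V_0}$. For $k\ge1$, let $\mathcal W_k$ be the orthogonal complement of the range of $U_{k-1}$ in $\mathbb R^{V_k}$. In particular, $\mathcal W_1=\mathbf 1^\perp$.

As $f$ runs through orthonormal bases of the spaces $\mathcal W_k$, the chains $f,Uf,\dots,U^{L-k}f$ together form an orthonormal basis. On each chain, $B_0/\sqrt d$ is the adjacency matrix of a path with $L-k+1$ vertices. Its eigenvalues are $2\cos(j\pi/(L-k+2))$ for $1\le j\le L-k+1$.

The largest value arises only from $(k,j)=(0,1)$. Since $2/(L+2)>1/(L+1)$, the next arises only from $(k,j)=(1,1)$, and the corresponding unit eigenvector of the path is $(a_1,\dots,a_L)$. All the assertions follow. ∎

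### A.3 Proof of Theorem 1

Put $\epsilon_n=(1+s)^2/\sqrt d$.

**Step 1: perturbation of the band.** Let $\Psi=(\psi_2,\dots,\psi_m)$ and $\mathcal E=\mathrm{diag}(z_i-z_*)_{2\le i\le m}$. Weyl's inequality gives $\|\mathcal E\|\le\|\Delta\|$. By the Davis–Kahan theorem, there is an orthonormal basis $F=(f_2,\dots,f_m)$ of $\mathbf 1^\perp$ with $\|\Psi-\Phi F\|\prec(1+s)/\sqrt d$.

Since $B_0\Phi=z_*\Phi$, we have $\Phi^\top\Psi\mathcal E=\Phi^\top\Delta\Psi$. Replacing $\Psi$ by $\Phi F$ on both sides gives
$$a_1a_2\mathcal B=\Phi^\top\Delta\Phi+O_\prec(\epsilon_n).$$
By (1),
$$2(S_k^{1/2}-\sqrt d\,I)=\frac{S_k-dI}{\sqrt d}+O_\prec(\epsilon_n),\qquad U_k=\frac{C_k^\top}{\sqrt d}+O_\prec\Big(\frac{1+s}{\sqrt d}\Big).$$
Define $Y_1=I$, $Y_k=d^{-(k-1)/2}C_1\cdots C_{k-1}$ and $X_k=Y_k(S_k-dI)Y_k^\top/\sqrt d$. Then $\|Y_k\|\prec1$, and
$$a_1a_2\mathcal B=J\sum_{k=1}^{L-1}\big(a_ka_{k+1}X_k+a_k^2Y_kA_kY_k^\top\big)J+O_\prec(\epsilon_n).\tag{5}$$

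**Step 2: the terms with $2\le k\le L-1$.** Condition on $\mathcal F_k$, which determines $Y_k$. By Lemma 1, $C_1\cdots C_{k-1}$ has column sums $O_\prec(1)$ and row sums $O_\prec(d^{k-1})$.

The number of edges of $A_k$ that meet the support of a given row of $Y_k$ is $O_\prec(1+d^{k-1}p\,d^k)$. Therefore
$$\|Y_kA_kY_k^\top\|\le\|Y_kA_kY_k^\top\|_\infty\prec d^{-(k-1)}+d^{k+1}/n\prec\epsilon_n.$$

For $w\in V_{>k}$, let $c_w\in\{0,1\}^{V_k}$ indicate its neighbors. Then $Y_kS_kY_k^\top=\sum_w(Y_kc_w)(Y_kc_w)^\top$. The summands are independent and positive semidefinite, with norms $O_\prec(d^{-(k-1)})=O_\prec(1/d)$. If $Z_k$ is the membership matrix of $V_k$, then (4) gives
$$\mathbb E[S_k\mid\mathcal F_k]=dI+\frac{d^2}{n}Z_kQ^{(2)}Z_k^\top+O_\prec(1).\tag{6}$$
This identity also holds for $k=1$. Its right side has norm $O_\prec(d)$, so the variance parameter of the sum is $O_\prec(1)$. By the matrix Bernstein inequality, the sum differs from its mean by $O_\prec(1)$.

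Iterating Lemma 1(a) gives, entrywise,
$$Y_kZ_k=d^{(k-1)/2}\big(ZT^{k-1}+O_\prec(d^{-1/2})\big).$$
Since $T^{k-1}Q^{(2)}(T^{k-1})^\top=Q^{(2k)}$, we obtain
$$X_k=\frac{d^{k+1/2}}{n}ZQ^{(2k)}Z^\top+O_\prec(\epsilon_n).$$
For $k=L-1$ the main term is $(s/d)Z\Gamma Z^\top$. For smaller $k$ its norm is $O_\prec(s/d)$.

Lemma 1(a) also gives $Z^\top JZ/d=\mathrm{diag}(\nu)-\nu\nu^\top+O_\prec(d^{-1/2})$. Applying Weyl's inequality to $\Gamma^{1/2}Z^\top JZ\,\Gamma^{1/2}/d$ shows that
$$(s/d)JZ\Gamma Z^\top J=\Lambda+O_\prec(s/\sqrt d).\tag{7}$$

The remaining term is $X_1=G+H_1/\sqrt d$. If $L\ge3$, then $\|H_1\|\prec1$ by Lemma 1(c). As $a_{L-1}a_L=a_1a_2$, this proves (2) with $N=0$. The matrices $G$ and $A$ depend on disjoint sets of edges, so they are independent given $V_1$.

**Step 3: decoupling when $L=2$.** Condition on $V_1$. For $u\in V_1$ and $w\in V_{>1}$, take independent uniform variables $\xi_{uw}$ on $[0,1]$. Independently, take binomial variables $D_{ub}$ with the joint law of the numbers of neighbors of $u$ in community $b$ of $V_{>1}$.

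We may generate $C_1$ by joining $u$ to the $D_{ub}$ members of that community with the smallest $\xi_{uw}$. Fix a small $\varepsilon>0$, put $\kappa=n^\varepsilon/\sqrt d$, and define
$$C'_{uw}=1\{\xi_{uw}\le pQ_{\sigma_u\sigma_w}\},\qquad C^\pm_{uw}=1\{\xi_{uw}\le(1\pm\kappa)pQ_{\sigma_u\sigma_w}\}.$$
Let $H'$ and $H^\pm$ be the off-diagonal parts of their Gram matrices.

By Bernstein's inequality, both $C_1$ and $C'$ lie entrywise between $C^-$ and $C^+$, except with superpolynomially small probability. Then $|H_1-H'|\le H^+-H^-$ entrywise. The $u$th row sum of $H^+-H^-$ is at most
$$\sum_w\sum_{v\ne u}\big[(C^+-C^-)_{uw}C^+_{vw}+C^+_{uw}(C^+-C^-)_{vw}\big].$$
Given row $u$, each of the two parts is a Bernoulli sum with mean $O_\prec(\kappa d^3/n)=O_\prec(n^\varepsilon s)$. Since $\varepsilon$ is arbitrary,
$$\|H_1-H'\|_\infty\prec1+s.\tag{8}$$

Set $N=(H'-\mathbb EH')/\sqrt d$, which is independent of $(G,A)$. Since $\mathbb EH'=\mathbb EH_1$, equations (5)–(8) give (2).

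**Step 4: bounds on $N$.** Write $H'_{II}=\sum_wh_w$, where $h_w=c_wc_w^\top-\mathrm{diag}(c_w)$ and $c_w$ is now column $w$ of $C'$ restricted to $I$. Its number of ones satisfies $t_w\prec1$, so $\|h_w\|\prec1$.

The nonnegative matrix $h_w^2$ has $u$th row sum $c_w(u)(t_w-1)^2$, whose mean is $O(p^2|I|)$. Thus $\|\sum_w\mathbb Eh_w^2\|=O(dp|I|)$. The matrix Bernstein inequality gives the first bound in (3).

For the second, take $I=V_1$ and use
$$|y^\top h_wy'|\le t_w^2\|y\|_\infty\|y'\|_\infty,\qquad (y^\top h_wy')^2\le t_w^2\sum_{u\ne v}c_w(u)c_w(v)\,y_u^2\,(y'_v)^2.$$
The variances sum to $O_\prec(dp\|y\|^2\|y'\|^2)$, and the scalar Bernstein inequality applies. ∎

## Appendix B. Proofs of the results in Section 3

### B.1 Properties of the noise

In Sections B.1–B.5 we condition on $V_1$, which has $(1+o(1))d\nu_b$ members in community $b$. Every $y\in\mathcal C$ then satisfies $\|y\|_\infty=O(\|y\|/\sqrt d)$. Put
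$$M=G+A+N,\qquad \ell=\sqrt{\log d},\qquad \omega=\sqrt\ell.$$
Let $\mathcal A$ index the nonzero rows of $A$. Let $\phi$ be the standard normal density, and let $\gamma=(\mathrm{Poisson}(d)-d)/\sqrt d$.

**Lemma 3.** *(a) The $g_u$ are independent, and each is within $O(d^{-1/2})$ of $\gamma$ in total variation. Uniformly over $t\in(\mathbb Z-d)/\sqrt d$ with $|t|\le\log d$,*
$$\mathbb P(g_u=t)=(1+o(1))\,\phi(t)/\sqrt d.\tag{9}$$

*(b) With probability tending to one, $\|G\|\le\sqrt2\,\ell$, $\|A\|_\infty=O(1)$, $\|N\|=o(1)$ and $\|MP_{\mathcal C}\|=O(1)$.*

*(c) For fixed $j$, with probability tending to one, $g_{u_1},\dots,g_{u_{j+1}}$ all equal $(\sqrt2+o(1))\ell$, and they differ pairwise by at least $\ell^{-4}$.*

*Proof.* (a) The variable $D_u$ is a sum of $K$ independent binomials, with total mean $d+O(d/\sqrt n)=d+o(1)$. At arguments at most $2d$, each binomial mass function differs from the Poisson one by a factor $\exp(O(d^2/n))=1+o(1)$. Stirling's formula gives (9). The total variation bound follows from the Poisson estimates in Appendix C, since $p\le1/d$.

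(b) The bound on $G$ follows from (9) and a union bound, using Bernstein's inequality beyond $\log d$. The probability that $A_1$ has a row sum of at least $j$ is $O(d(pd)^j)$. This vanishes for a large fixed $j$, because $pd\le n^{-2c}$. The bound on $N$ follows from (3). Finally, $\sum_ug_u^2=O(d)$ by Chebyshev's inequality, so $\|GP_{\mathcal C}\|=O(1)$.

(c) Define $b>0$ by $d\phi(b)=\ell^2$, so that $b=(\sqrt2+o(1))\ell$. The expected number of $g_u$ above $b$ has order $\ell$. By independence, at least $j+1$ of them exceed $b$ with probability tending to one. The expected number of pairs above $b$ within distance $\ell^{-4}$ is $O(\ell\cdot\ell^2\cdot\ell^{-4})=o(1)$. ∎

We record some consequences for the case in which the $\tau_k$ are finite. Then $s=O(\ell)$ and $p\prec d^{-3/2}$. Each friend belongs to $\mathcal A$ with probability $O(pd)$, independently of $G$, and
$$|\mathcal A|\prec d^{1/2},\qquad \|N\|\prec d^{-1/4},\qquad \|N_{II}\|\prec d^{-3/4}|I|^{1/2}+d^{-1/2},\qquad |y^\top Ny'|\prec d^{-1/2}\|y\|\|y'\|.\tag{10}$$
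By independence, $I,y,y'$ may depend on $(G,A)$. Expanding in orthonormal bases makes the last bound uniform over spaces of dimension at most $K$ determined by $(G,A)$.

By (2), every unit eigenvector $f\in\mathbf 1^\perp$ of $\mathcal B$, with eigenvalue $E$, satisfies
$$(E-M)f=y+\zeta,\qquad y=\Lambda f-(I-J)Mf\in\mathcal C,\qquad \|y\|=O(\ell),\qquad\|\zeta\|\prec d^{-1/2}.\tag{11}$$
Moreover, $\|(\mathcal B-s\mu_k)v_k\|=O(1)$ by Lemma 3(b). Hence
$$|E-s\mu_k|\,|\langle v_k,f\rangle|=O(1)\qquad\text{for all }k.\tag{12}$$

### B.2 Proof of Theorem 2

It suffices to prove the statements for $f_i$. Write $x=s\mu$ and $\beta=\tau/2$.

**Part (i).** By (2) and Lemma 3(b),
$$\mathcal B=\Lambda+P_{\mathcal C^\perp}MP_{\mathcal C^\perp}+O(1)+o(s).\tag{13}$$
The first two terms act on orthogonal subspaces, and the second has norm at most $\sqrt2\,\ell+O(1)$. If $\tau>2$, the eigenvalue $x$ of their sum exceeds this norm, has eigenspace $\mathcal V$, and is separated from all other eigenvalues by a constant times $s$. The error in (13) is $o(s)$. Weyl's inequality and the Davis–Kahan theorem give the claim.

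**Part (ii).** Here $1/2<\beta<1$. Put
$$\varepsilon=\tfrac12(\beta-\tfrac12),\qquad \delta=d^{-1/2+\varepsilon},\qquad h=x-2\omega,\qquad \mathcal H=\{u:g_u>h\},\qquad\mathcal L=V_1\setminus\mathcal H.$$

*Locating the eigenvalue.* For $|E-x|\le\omega$, define
$$\chi(E)=\mathbb E\Big[\frac{1\{\gamma\le h\}}{E-\gamma}\Big].$$
Use $E/(E-\gamma)=1+\gamma/(E-\gamma)$, split at $\gamma=E/2$, and apply Chebyshev's inequality. This gives $E\chi(E)=1+O(1/x)$. By continuity, there is a deterministic $E_*\in[x-\omega,x+\omega]$ with $\chi(E_*)=1/x$.

By (9), each lattice point in $(h,\sqrt2\,\ell]$ has probability at most $d^{-1/2-\beta+o(1)}$, and $|\mathcal H|\prec d^{1-\beta}$. We claim that, with probability tending to one,
$$\mathcal H\cap\mathcal A=\emptyset,\qquad \min_u|E_*-g_u|\ge\delta,\qquad \frac1d\sum_{u\in\mathcal H}\frac1{(E_*-g_u)^2}\le d^{-2\varepsilon},\qquad \frac1d\sum_{u\in\mathcal H}\frac1{|E_*-g_u|}\le d^{-1/2}.\tag{14}$$
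The first two statements fail with probabilities at most $d^{-2\varepsilon+o(1)}$ and $d^{-\varepsilon+o(1)}$. Restrict the last two sums to $|E_*-g_u|\ge\delta$ and $g_u\le\sqrt2\,\ell$. The left sides then have means at most $d^{-\beta+o(1)}/\delta=d^{-3\varepsilon+o(1)}$ and $d^{-\beta+o(1)}$. Markov's inequality proves (14).

*Resolvent estimates.* We show that $\mathcal R=(E_*-M)^{-1}$ exists and that, uniformly over unit vectors $y,y'\in\mathcal C$,
$$\|\mathcal R\|\prec\delta^{-1},\qquad E_*\mathcal Ry=y+o(1),\qquad \langle y',\mathcal Ry\rangle=\langle y',y\rangle/x+O_\prec(d^{-1/2}).\tag{15}$$
These bounds are asserted on the events of Lemma 3 and (14).

Let $R=(E_*-(G+A)_{\mathcal{LL}})^{-1}$. It is independent of $N$ and has norm $O(1/\omega)$. Suppose that $(E_*-M)f=y+\zeta$, with $y\in\mathcal C$ and arbitrary $f,\zeta$. The rows in $\mathcal L$ give
$$f_{\mathcal L}=R(y+\zeta+Nf)_{\mathcal L}.\tag{16}$$
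Substituting into the rows in $\mathcal H$ gives
$$(E_*-G_{\mathcal{HH}})f_{\mathcal H}=w+\zeta',\tag{17}$$
where
$$w=y_{\mathcal H}+N_{\mathcal{HL}}Ry_{\mathcal L},\qquad \zeta'=\zeta_{\mathcal H}+N_{\mathcal{HH}}f_{\mathcal H}+N_{\mathcal{HL}}R(\zeta+Nf)_{\mathcal L}.$$
Since $|\mathcal H|\prec\sqrt d$, (10) gives $\|w\|_\infty\prec d^{-1/2}\|y\|$ and $\|\zeta'\|\prec\|\zeta\|+d^{-1/2}\|f\|$. By (14),
$$\|f_{\mathcal H}\|\prec d^{-\varepsilon}\|y\|+\delta^{-1}\|\zeta\|+d^{-\varepsilon}\|f\|.\tag{18}$$

With $y=0$, equations (16) and (18) give $\|f\|\prec\delta^{-1}\|\zeta\|$. This is the first claim in (15).

Now take $\zeta=0$ and $\|y\|=1$. The same equations give $\|f\|\prec1$, $\|f_{\mathcal H}\|\prec d^{-\varepsilon}$ and $f_{\mathcal L}=Ry_{\mathcal L}+O_\prec(d^{-1/4})$. Also
$$E_*Ry_{\mathcal L}=y_{\mathcal L}+R(G+A)_{\mathcal{LL}}\,y_{\mathcal L}=y_{\mathcal L}+O(1/\omega).$$
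As $\|y_{\mathcal H}\|=o(1)$, the second claim follows.

For the third claim, define $w'$ from $y'$ as $w$ was defined from $y$. By (16),
$$\langle y',f\rangle=\langle y'_{\mathcal L},Ry_{\mathcal L}\rangle+\langle Ry'_{\mathcal L},N_{\mathcal{LL}}f_{\mathcal L}\rangle+\langle w',f_{\mathcal H}\rangle.$$
The middle term is $O_\prec(d^{-1/2})$, by (10) and the expansion of $f_{\mathcal L}$. The last term is also $O_\prec(d^{-1/2})$: insert (17), and use the fourth bound in (14) for $w$ and the third for $\zeta'$.

The matrix $R$ is diagonal outside its block on $\mathcal A$, and $\|y_{\mathcal A}\|\|y'_{\mathcal A}\|\prec d^{-1/2}$. So the first term equals
$$\sum_uy_uy'_u\frac{1\{g_u\le h\}}{E_*-g_u}+O_\prec(d^{-1/2})=\chi(E_*)\langle y',y\rangle+O_\prec(d^{-1/2}),$$
by Bernstein's inequality and Lemma 3(a). This proves (15).

*The eigenvectors.* For a unit vector $v\in\mathcal V$, (15) gives $P_{\mathcal C}\mathcal Rv=v/x+O_\prec(d^{-1/2})$. Thus $(I-J)\mathcal Rv$ and $\Lambda\mathcal Rv-v$ are both $O_\prec(d^{-1/2})$. By (2),
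$$\|(E_*-\mathcal B)J\mathcal Rv\|\prec d^{-1/2},\qquad\|J\mathcal Rv\|\ge\frac1{2x}.$$
Hence at least $r$ of the $E_i$ lie within $d^{-1/2+\varepsilon/2}$ of $E_*$.

Let $f$ be a unit eigenvector with eigenvalue $E$ in this window. By (11) and (15),
$$f=\mathcal R\big(y+\zeta+(E_*-E)f\big)=y/E_*+o(1).$$
So $f$ is within $o(1)$ of $\mathcal C$. It is orthogonal to $\mathbf 1$, and (12) gives $\langle v_k,f\rangle=o(1)$ whenever $\mu_k\ne\mu$. Thus $f$ is within $o(1)$ of $\mathcal V$. By orthogonality, the window contains exactly $r$ eigenvalues.

Finally, $JGJ+\Lambda$ differs from $G$ by a matrix of bounded rank, and from $\mathcal B$ by a matrix of bounded norm. The indices in the window therefore lie between $\#\{u:g_u>E_*+C\}-C$ and $\#\{u:g_u>E_*-C\}+C$, for a constant $C$. By (9) and Bernstein's inequality, both numbers are $d^{1-\beta+o(1)}$.

**Part (iii).** Here $0\le\beta<1/2$. By (12), it suffices to treat eigenpairs $(E,f)$ with $|E-x|\le\omega$. We round $E$ to a grid of mesh $1/d$ in this interval, and absorb the change into $\zeta$ in (11). The estimates below hold simultaneously at all grid points. Put
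$$\delta=d^{-1/4-\beta/2},\qquad\mathcal H=\{u:g_u>x-2\omega\}\cup\mathcal A,\qquad\mathcal L=V_1\setminus\mathcal H,\qquad \mathcal I=\{u\notin\mathcal A:|g_u-E|\le\delta\}.$$
Then $\mathcal I\subset\mathcal H$ and $|\mathcal H|\prec d^{1-\beta}$. So (10) gives $\|N_{\mathcal{HH}}\|\prec\delta$.

Both $\delta\sqrt d$ and $\delta d^{1-\beta}$ are positive powers of $d$. By (9) and Bernstein's inequality, $\mathcal I$ contains at least $\delta d^{1-\beta-o(1)}$ members of each community. The vector $y\in\mathcal C$ in (11) therefore satisfies
$$\|y\|^2\prec\delta^{-1}d^\beta\|y_{\mathcal I}\|^2.\tag{19}$$

Let $R=(E-G_{\mathcal{LL}})^{-1}$, which has norm at most one. The rows of $A$ vanish on $\mathcal L\cup\mathcal I$. Eliminating $f_{\mathcal L}$ from (11) gives
$$y_{\mathcal I}=((E-G)f)_{\mathcal I}-N_{\mathcal{IH}}f_{\mathcal H}-N_{\mathcal{IL}}R(\zeta+Nf)_{\mathcal L}-\zeta_{\mathcal I}-N_{\mathcal{IL}}Ry_{\mathcal L}.$$
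The first four terms on the right have norm $O_\prec(\delta)$. By the last bound in (10), the inner product of the fifth with $y_{\mathcal I}$ is $O_\prec(d^{-1/2}\|y_{\mathcal I}\|)$. Hence $\|y_{\mathcal I}\|\prec\delta$, and (19) gives
$$\|y\|\prec d^{-\rho},\qquad \rho=(1-2\beta)/8>0.$$

Returning to (11), the restriction of $(E-G)f$ to $V_1\setminus\mathcal A$ has norm $O_\prec(d^{-\rho})$. Up to an error $o(1)$, the vector $f$ is thus supported on
$$\mathcal A\cup\{u:|g_u-E|\le d^{-\rho/2}\}.$$
By (9) and (10), this set has $o(d)$ elements. Unit vectors in $\mathcal C$ have entries $O(d^{-1/2})$, so $\|P_{\mathcal C}f\|=o(1)$. ∎

### B.3 Proof of Theorem 3

Choose $0<\varepsilon<0.1$ so that no $\sqrt{\tau_k}$ is within $2\varepsilon$ of $\sqrt2$. Equation (13) holds for all values of the $\tau_k$. It shows that exactly $k_0$ of the $E_i$ exceed $(\sqrt2+\varepsilon)\ell$.

Consider an eigenpair $(E,f)$ with $|E-\sqrt2\,\ell|\le\varepsilon\ell$. By (12), $\langle v_k,f\rangle=O(1/\ell)$ for all $k$. Together with Lemma 3(b), this shows that $\|y\|=O(1)$ in (11).

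Let $\mathcal H=\{u:g_u>1.2\ell\}$ and $\mathcal L=V_1\setminus\mathcal H$. By (9), $|\mathcal H|\prec d^{0.28}$, and $\mathcal H\cap\mathcal A=\emptyset$ with probability tending to one. The inverse of $E-(G+A)_{\mathcal{LL}}$ has norm $O(1/\ell)$. The two blocks of (11) therefore give
$$\|f_{\mathcal L}\|=O(1/\ell),\qquad\|((E-G)f)_{\mathcal H}\|\prec d^{-1/4}.$$
Up to an error $o(1)$, $f$ is supported on $\{u:|g_u-E|\le d^{-1/5}\}$.

If also $E\ge g_{u_j}-d^{-1/5}$, Lemma 3(c) shows that this set is a single friend $u_i$ with $i\le j$. Then $f=\pm e_{u_i}+o(1)$. By orthogonality, each $u_i$ arises from at most one eigenvector.

Conversely, for $i\le j$ we have $u_i\notin\mathcal A$. So (2) and (10) give $\|(\mathcal B-g_{u_i})Je_{u_i}\|\prec d^{-1/4}$, and an eigenvalue lies within $d^{-1/5}$ of $g_{u_i}$. By Lemma 3(c), this bijection preserves order. ∎

### B.4 Proof of Theorem 4

Let $k_0=\#\{k:\tau_k>2\}$ and $j_0=K-1-k_0$. The selected eigenvectors are the first $K$ from each end of the spectrum. This follows from Lemma 2 and Remark 2, together with (13) if $j_0=0$, and with Theorem 3 and Lemma 3(c) if $j_0>0$.

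For a partition $\mathcal P$ of $V_1$, let $P$ be the projection onto vectors that are constant on its parts. The $k$-means cost of a matrix $X$ is $\|(I-P)X\|_F^2$. The two extreme eigenvectors are within $o(1)$ of constants on $V_1$. By Theorems 1–3, the cost divided by $2a_1^2$ is, uniformly in $\mathcal P$,
$$\sum_{k\le k_0}\|(I-P)v_k\|^2+\sum_{j\le j_0}\Big(1-\frac1{|\mathcal P(u_j)|}\Big)+o(1).\tag{20}$$
Here $\mathcal P(u)$ is the part containing $u$.

(i) In this case $j_0=0$, and the true partition has cost $o(1)$. An optimal partition thus satisfies $\|(I-P)Z\|_F^2=o(d)$. A part $S$ with $m_{Sb}$ members of community $b$ contributes
$$|S|-\sum_bm_{Sb}^2/|S|\ \ge\ |S|-\max_bm_{Sb}$$
to this quantity. So all but $o(d)$ friends belong to the most frequent community of their part. Each community has order $d$ friends, so this matches parts and communities bijectively.

(ii) In this case $j_0\ge1$. The unit vector $v_{K-1}$ has sum zero, so its values on some two communities differ by at least $m^{-1/2}$. Let $w$ be the unit vector in $\mathcal C\cap\mathbf 1^\perp$ supported on these two communities. Then $\langle v_{K-1},w\rangle^2\ge c'$ for a constant $c'>0$.

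Start from the true partition, merge these two communities, and split off $\{u_1\}$. For the resulting $K$ parts, (20) is at most
$$\sum_{k\le k_0}\langle v_k,w\rangle^2+j_0-1+o(1)\le j_0-c'+o(1).$$
By (20), an optimal partition must have a part of bounded size. Under any matching of labels, all but boundedly many members of the community matched to that part are misclustered.

(iii) In this case $k_0=0$. The stated partition makes (20) equal to $o(1)$. If some $u_j$ with $j\le K-1$ is not a singleton, (20) is at least $1/2-o(1)$. ∎

### B.5 Proof of Theorem 5

For $L=2$ and $z_i\ne0$, eliminating the coordinates outside $V_1$ gives the exact equation
$$z_i^2\hat f_i=(S_1+\mathbf 1\mathbf 1^\top+z_iA_1)\hat f_i.\tag{21}$$
Let $f=\hat f_2$, and let $E$ be $(z_2^2-d)/\sqrt d$ rounded to a multiple of $1/n$. By Theorem 2(i), $E=(1+o(1))s\mu_1$ and $z_2/\sqrt d=1+O(s/\sqrt d)$. We choose the sign of $f$ so that $f=v_1+o(1)$.

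Here $A=A_1$. Also, $\mathbb EH'$ differs from a matrix with range in $\mathcal C$ by a bounded diagonal matrix. By (8) and (21),
$$(E-G-A)f=y+Nf+\mathcal Df,$$
where $y\in\mathcal C$ and $\mathcal D$ is symmetric with $\|\mathcal D\|_\infty\prec s/\sqrt d$. Projecting on $\mathcal C$ gives $y/E=v_1+o(1)$. Since both vectors lie in $\mathcal C$, the entrywise error is $o(d^{-1/2})$.

Let $R=(E-G-A)^{-1}$. As $\tau_1>2$, Lemma 3(b) shows that $\min_u(E-g_u)$ has order $s$. A Neumann series gives
$$\|R\|_\infty=O(1/s),\qquad\|R-(E-G)^{-1}\|_\infty=O(1/s^2).\tag{22}$$
Lemma 1(c), applied to $H'$, gives $\|N\|_\infty\prec s$. Hence $\|NR\|_\infty\prec1$.

Put $\eta=\sqrt{pd}+d^{-1/2}$, which is at most a negative power of $n$. Apply (3) conditionally on $(G,A)$, with a union bound over the possible values of $E$, the coordinate vectors and a basis of $\mathcal C$. This gives $\|N\|\prec\eta$ and $\|NRy\|_\infty\prec\eta/\sqrt d$.

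Iterating $f=R(y+\mathcal Df+Nf)$ yields
$$Nf=\sum_{i=1}^j(NR)^i(y+\mathcal Df)+(NR)^jNf.$$
For a large fixed $j$, the last term has Euclidean norm $O_\prec(1/d)$. Therefore
$$\|Nf\|_\infty\prec\frac{\eta+s\|f\|_\infty}{\sqrt d},\qquad\|f-Ry\|_\infty\prec\frac{\eta+\|f\|_\infty}{\sqrt d}.$$
Since $\|Ry\|_\infty=O(d^{-1/2})$, it follows that $\|f-Ry\|_\infty=o(d^{-1/2})$. By (22), uniformly over the friends,
$$f(u)=\frac{E}{E-g_u}\,v_1(u)+o(d^{-1/2}).$$
The factor $E/(E-g_u)$ is at least $1/2$. The vector $v_1$ takes two values of order $d^{-1/2}$, with opposite signs on the two communities. ∎

### B.6 Proof of Proposition 1

Let $\delta=Q\pi$, with largest entry $\delta_*$. By Lemma 1, $\|A_1\|\prec1$ and
$$S_1+\mathbf 1\mathbf 1^\top=dM_*+o(d),\qquad M_*=\mathrm{diag}(\delta_{\sigma_u})+\mathbf 1\mathbf 1^\top/d.$$
Both $\mathcal C$ and $\mathcal C^\perp$ are invariant under $M_*$. On $\mathcal C^\perp$, its largest eigenvalue is $\delta_*$, with multiplicity $m_*-1$.

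On $\mathcal C$, in the basis of normalized indicators, $M_*$ converges to $\mathrm{diag}(\delta)+\sqrt\nu\sqrt\nu^{\top}$. The largest eigenvalue of this limit exceeds $\delta_*$. The second is strictly below $\delta_*$, because the quadratic form is strictly below $\delta_*$ on unit vectors orthogonal to the positive vector $\sqrt\nu$.

If $A_1$ is removed from $B$, the $m$ largest eigenvalues become the square roots of those of $S_1+\mathbf 1\mathbf 1^\top$. Weyl's inequality thus gives $z_i^2=(1+o(1))d\delta_*$ uniformly for $2\le i\le m_*$. By (21), $(M_*-\delta_*)\hat f_i=o(1)$. The restriction of $M_*-\delta_*$ to $\mathcal C$ has bounded inverse, so $P_{\mathcal C}\hat f_i=o(1)$. ∎

## Appendix C. Standard inequalities

**Bernstein's inequality** (Tropp, 2012). Let $X_w$ be independent symmetric $k\times k$ matrices with $\|X_w\|\le b$ and $\|\sum_w\mathbb EX_w^2\|\le v$. Then
$$\mathbb P\Big(\Big\|\sum_w(X_w-\mathbb EX_w)\Big\|\ge t\Big)\le2k\exp\Big(-\frac{t^2}{2v+4bt/3}\Big).$$
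For $k\le n$, the deviation is thus $O_\prec(\sqrt v+b)$. We also use this when the summands are polynomially bounded and $\|X_w\|\prec b$. Truncation at $n^\varepsilon b$ then changes the sum with superpolynomially small probability, and changes its mean by a superpolynomially small amount.

**Perturbation** (Davis and Kahan, 1970). Let $X$ and $\Delta$ be symmetric. The ordered eigenvalues of $X$ and $X+\Delta$ differ by at most $\|\Delta\|$ (Weyl's inequality). Suppose that a group of consecutive eigenvalues of $X$ is separated from the rest by $\kappa\ge4\|\Delta\|$. Then the matrices of corresponding orthonormal eigenvectors of $X$ and $X+\Delta$ differ by $O(\|\Delta\|/\kappa)$, after an orthogonal change of basis.

**Poisson approximation** (Barbour and Hall, 1984). A sum of independent Bernoulli variables with parameters $p_i$ is within $\max_ip_i$, in total variation, of the Poisson law with the same mean. Also, by the Hellinger bound, Poisson laws with means $\lambda$ and $\lambda'$ are within $|\sqrt\lambda-\sqrt{\lambda'}|$ of each other.

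## References

M. Aizenman, M. Shamis and S. Warzel. Resonances and partial delocalization on the complete graph. *Annales Henri Poincaré*, 16, 2015.

J. Alt, R. Ducatez and A. Knowles. Localized phase for the Erdős–Rényi graph. arXiv:2305.16294, 2023.

A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95, 1984.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7, 1970.

L. Erdős, A. Knowles and H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. *Annales Henri Poincaré*, 14, 2013.

L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. *Conference on Learning Theory*, 2016.

X. Han, Y. X. R. Wang, Q. Yang and X. Tong. Individual-centered partial information in social networks. *Journal of Machine Learning Research*, 25, 2024. arXiv:2010.00729.

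T. Martin, X. Zhang and M. E. J. Newman. Localization and centrality in networks. *Physical Review E*, 90, 2014. arXiv:1401.5093.

M. Ndaoud, S. Sigalla and A. B. Tsybakov. Improved clustering algorithms for the bipartite stochastic block model. *IEEE Transactions on Information Theory*, 68, 2022. arXiv:1911.07987.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
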